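# On the Minimal Area of Confidence Bands for the Odds-Ratio When the Baseline Regression Function Is Arbitrary

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** Two Bernoulli regression functions are observed at the same $n$ equidistant points. Their log odds-ratio, or another smooth monotone measure of effect, belongs to a known Hölder class of order $\beta\le1$. The baseline function is only known to take values in a given closed subinterval of $(0,1)$. We study confidence bands that are asymptotically valid uniformly over all such baselines. We find the exact minimax constant of their area when the baseline happens to be Hölder of order $\alpha\in(\beta/(4\beta+2),\beta)$. The constant contains a new effective variance, which comes from the detection boundary for sparse mixtures. For odds-ratios between $1/33$ and $33$ it is the variance of the ordinary kernel estimate, so that protection against arbitrary baselines costs nothing asymptotically. For $\alpha<\beta/(4\beta+2)$ and effect measures whose level curves are not fractional-linear, the minimax area is $n^{-2\alpha+o(1)}$.

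**Key words:** Bernoulli regression function, odds-ratio, kernel estimate, confidence band, exact minimax constant.

Consider mutually independent Bernoulli variables $Y_i^{(1)},Y_i^{(2)}$, $i=1,\dots,n$. Their success probabilities $p_1(t_i),p_2(t_i)$ are the values of two unknown functions at the common points $t_i=(2i-1)/(2n)$. We call $p_2$ the baseline. We want a confidence band for the effect $\theta(x)=G(p_1(x),p_2(x))$, the main case being the log odds-ratio
$$G(p_1,p_2)=\ln\frac{p_1(1-p_2)}{(1-p_1)p_2}.$$
Differences on the probit and complementary log-log scales are other choices common in medicine and biology.

Assume that $G\in C^\infty((0,1)^2)$ has partial derivatives $G_1>0>G_2$. Fix nondegenerate compact intervals $T\subset\mathbb R$ and $A\subset(0,1)$ such that $G(p,a)=\theta$ has a solution $p=g(\theta,a)$ for all $(\theta,a)\in T\times A$. Let $D$ be the set of the points $(g(\theta,a),a)$. We use three classes of functions on $[0,1]$:

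- $\Sigma=\Sigma(\beta,L)$ consists of the $T$-valued functions with $|\theta^{(r)}(x)-\theta^{(r)}(y)|\le L|x-y|^{\beta-r}$, where $r=\lceil\beta\rceil-1$;
- $\mathcal A$ consists of **all** $A$-valued functions;
- $H(\alpha,M)$, $0<\alpha\le1$, consists of the $p\in\mathcal A$ with $|p(x)-p(y)|\le M|x-y|^\alpha$.

Fix $0<\gamma<1/2$. A band $[\theta_n^-,\theta_n^+]$ with measurable boundaries is called *honest* if
$$\liminf_{n\to\infty}\ \inf_{\theta\in\Sigma,\ p_2\in\mathcal A}P\{\theta_n^-(x)\le\theta(x)\le\theta_n^+(x)\ \text{for all }x\}\ge1-\gamma. \tag{1}$$
Its area is $S_n=\int_0^1(\theta_n^+-\theta_n^-)_+\,dx$. We ask how small $S_n$ can be when the baseline is in fact regular.

Write $v_j=p_j(1-p_j)$. For twice differentiable $p_1,p_2$, the odds-ratio of two kernel estimates is asymptotically normal [1], with variance proportional to $1/v_1+1/v_2$ on the logarithmic scale. This estimate is biased when $p_2$ oscillates. Conditioning on $Y_i^{(1)}+Y_i^{(2)}$ removes the baseline ([2], [3]), but adds $(p_1-p_2)^2/(v_1v_2)$ to the variance (see [4]). A compromise for a constant odds-ratio was proposed in [5]. On the probit scale, even a constant effect is not identified when baselines are unrestricted [6]. The results of [7]–[10] on effects with poorly estimated nuisance parameters rely on smoothness of these parameters or on the accuracy of their estimates. The exact constant for uniform estimation of a single regression function was found in [11]. A band cannot adapt to the smoothness of the function that it covers [12], unless coverage is weakened [13] or the classes can be separated by a test [14]. We therefore take $\beta$ and $L$ as known and adapt to the baseline only.

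For $\pi=(p_1,p_2)\in D$, $a\in A$ and $q=g(G(\pi),a)$, define $k(\pi,a)$ by
$$G_1(\pi)(q-p_1)+G_2(\pi)(a-p_2)=-k(\pi,a)(q-p_1)(a-p_2). \tag{2}$$
The left side vanishes to second order at $a=p_2$, and $\partial g/\partial a>0$. Hence $k$ extends to a smooth function on $D\times A$. Put
$$k_\pm=\max\Big\{0,\ \max_{a\in A}\,(\pm k(\pi,a))\Big\},\qquad \sigma^2=G_1^2v_1+G_2^2v_2,\qquad V^2=v_1v_2,$$
$$s_\pm^2=\max\Big\{\sigma^2,\ \frac{\sigma^2}{2}+\frac{k_\pm^2V^2}{4}\Big\}. \tag{3}$$
These are continuous functions of $\pi$. Let further
$$b_n=\Big(\frac{\ln n}{n}\Big)^{\frac1{2\beta+1}},\qquad \psi_n=b_n^\beta,\qquad \Gamma(s)=\Big(\frac{\beta+1}{2\beta^2}\,L^{1/\beta}s^2\Big)^{\frac{\beta}{2\beta+1}},$$
$$W=W(\theta,p_2)=\int_0^1\big[\Gamma(s_+)+\Gamma(s_-)\big]\,dx,$$
where $s_\pm$ are evaluated at $(p_1(x),p_2(x))$. The function $\Gamma$ is Korostelev's constant [11].

Theorems 2 and 3 show that, for $\beta/(4\beta+2)<\alpha<\beta\le1$, the minimax area of honest bands on $\Sigma\times H(\alpha,M)$ is $W\psi_n$, with exact constant. Theorems 1 and 4 give the optimal exponent for all $\beta>0$ and $0<\alpha\le1$ when $g(\theta,\cdot)$ is not fractional-linear. We do not determine the constant outside the stated range.

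The mechanism is as follows. A rough baseline gives the sample covariance of the two responses a positive mean, and it biases the kernel estimate by at most about $k_\pm$ times this mean. Roughness that is present in many kernel windows can be detected. Roughness that escapes detection occupies so few windows that extreme noise is unlikely in any of them. The coefficients in (3) come from the detection boundary for sparse mixtures ([15], [16]). Common design points are essential here. With disjoint designs, a small change of $\theta$ can be offset exactly by changing $p_2$ at the points of the first sample.

Below, $C$ and $c$ denote positive constants, and all remainder terms are uniform over the classes considered. We put
$$N=n^{1/(2\beta+1)},\qquad \lambda=\sqrt{2\ln N},\qquad \eta=1/\ln\ln n .$$

We first correct the bias of $G$ on short blocks. Let $\tilde G\in C^\infty([0,1]^2)$ coincide with $G$ near a closed rectangle containing $D$. Let $\mathcal B_mf(p)$ be the expectation of $f$ at two independent binomial frequencies with $m$ trials and means $p_1,p_2$. For smooth $f$ and every $r$, Bernstein's expansion [17] gives, uniformly,
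$$\mathcal B_mf=f+\sum_{1\le j<r}m^{-j}\mathcal D_jf+O(m^{-r}),$$
where the $\mathcal D_j$ are differential operators with polynomial coefficients. Solving recursively, we obtain $f=\tilde G+\sum_{1\le j<r}m^{-j}f_j$ with $\mathcal B_mf=\tilde G+O(m^{-r})$. Take $m=\lceil n^{2/r}\rceil$ and let $r\to\infty$ slowly enough. This yields $m=n^{o(1)}$ with $m\ge\ln^2n$, and functions $G^{[m]}$ such that
$$\|\mathcal B_mG^{[m]}-\tilde G\|_\infty\le 1/n,\qquad \|G^{[m]}-\tilde G\|_{C^2}\to0 .$$

Divide the design into consecutive blocks of $m$ points, discarding an incomplete last block. Let $x_l$ be the centre of block $l$, let $\bar Y_l=(\bar Y_l^{(1)},\bar Y_l^{(2)})$ be its pair of frequencies, and put $\omega=(m/n)^{\min(\beta,1)}$. Note that $\omega\le n^{-c}\psi_n$. Consider the statistics
$$Z_l=G^{[m]}(\bar Y_l),\qquad R_l=\frac1m\sum_{i\in\text{block }l}Y_i^{(1)}Y_i^{(2)}-\bar Y_l^{(1)}\bar Y_l^{(2)}+C_0\omega,$$
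where $C_0$ is a large constant. Write $\pi_l=E\bar Y_l$, $r_l=ER_l$ and $X_l=\sqrt m\,(Z_l-EZ_l,\ R_l-r_l)$.

**Lemma 1.** *Let $\theta\in\Sigma$ and $p_2\in\mathcal A$.*

*(a) If $o_l$ is the oscillation of $p_2$ on block $l$, then $\omega\le r_l\le C(\omega+o_l^2)$ and $|\theta(x_l)-EZ_l|\le Cr_l$.*

*(b) $E\exp\langle t,X_l\rangle\le\exp(C|t|^2)$ for all $t\in\mathbb R^2$.*

*(c) If $\pi\in D$ and $|\pi_l-\pi|+r_l\le2\eta$, then*
$$\pm(\theta(x_l)-EZ_l)\le(k_\pm(\pi)+o(1))\,r_l+C\omega,\qquad \operatorname{Cov}X_l=\operatorname{diag}(\sigma^2(\pi),V^2(\pi))+o(1).$$

**Proof.** Bars and $\operatorname{var}$ denote means and variances over the points of the block. Put $a_i=p_2(t_i)$ and $q_i=g(\theta(x_l),a_i)=p_1(t_i)+O(\omega)$. The number
$$c_l=\overline{qa}-\bar q\bar a=\frac1{2m^2}\sum_{i,j}(q_i-q_j)(a_i-a_j)$$
lies between two positive multiples of $\operatorname{var}a$. The two samples are independent, so $c_l+\omega\le r_l\le c_l+C\omega$ when $C_0$ is large. This gives the first part of (a), and also
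$$\operatorname{var}p_1+\operatorname{var}p_2\le Cr_l. \tag{4}$$

We next compare the block frequencies with binomial ones (cf. [18]). Let $F(u_1,\dots,u_m)$ be the expectation of a function $f$ at the mean of independent Bernoulli$(u_i)$ variables. It is symmetric and affine in each argument. Therefore $\partial_iF-\partial_jF=(u_j-u_i)\partial_i\partial_jF$, and $|\partial_i\partial_jF|\le\|f''\|_\infty/m^2$. On the segment from $(\bar u,\dots,\bar u)$ to $u$, the derivative of $F$ equals
$$\frac1{2m}\sum_{i,j}(u_i-u_j)(\partial_iF-\partial_jF),$$
which is at most $\|f''\|_\infty\operatorname{var}u/m$ in absolute value. Applying this to each sample and using (4), we get
$$EZ_l=G(\pi_l)+O(r_l/m+1/n).$$

Put $p^*=g(\theta(x_l),\bar a)$ and $\pi^*=(p^*,\bar a)$. The products $(q_i-p^*)(a_i-\bar a)$ are nonnegative and have mean $c_l$. Averaging (2) at $\pi^*$ therefore gives
$$G_1(\pi^*)(p^*-\bar q)=\bar k\,c_l\quad\text{for some }\bar k\in[-k_-(\pi^*),k_+(\pi^*)].$$
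Hence $|\pi_l-\pi^*|\le Cr_l$. Since $G(\pi^*)=\theta(x_l)$, we obtain
$$\theta(x_l)-EZ_l=\bar k\,r_l+O(r_l^2+r_l/m+\omega).$$
This proves the rest of (a) and the inequality in (c).

Changing one observation changes $Z_l$ and $R_l$ by $O(1/m)$. The bounded differences inequality gives (b).

Finally, put $e_i^{(j)}=Y_i^{(j)}-p_j(t_i)$. Under the condition in (c), Taylor's formula and (4) show that $X_l$ differs by $o(1)$ in mean square from
$$\frac1{\sqrt m}\sum_i\Big(G_1(\pi)e_i^{(1)}+G_2(\pi)e_i^{(2)},\ \ e_i^{(1)}e_i^{(2)}\Big).$$
These two coordinates are uncorrelated. By (4), their variances are $\sigma^2(\pi)+o(1)$ and $V^2(\pi)+o(1)$. The lemma is proved.

Let $w_l(x)$ be local polynomial weights on the points $x_l$ ([19], Section 1.6). They reproduce polynomials of degree $\lceil\beta\rceil-1$, vanish for $|x_l-x|>b_n$, and satisfy $|w_l|\le Cm/(nb_n)$. Define the *wide band* at each design point $x$ by
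$$\sum_lw_l(x)Z_l\ \pm\ C_1\Big(\psi_n+\Big|\sum_l|w_l(x)|R_l\Big|\Big).$$
At other points, use the limits of the nearest design point.

**Theorem 1.** *Let $\beta>0$, and let $C_1$ be large enough. The wide band covers $\theta$ with probability tending to one, uniformly on $\Sigma\times\mathcal A$. For all $0<\alpha\le1$ and $M>0$, its maximal width is at most $C(\psi_n+n^{-2\alpha+o(1)})$ with probability tending to one, uniformly on $\Sigma\times H(\alpha,M)$.*

**Proof.** We have $\sum w_l^2/m\le C\psi_n^2/\ln n$. By Lemma 1(b), with probability $1-O(1/n)$ the sums $\sum w_l(Z_l-EZ_l)$ and $\sum|w_l|(R_l-r_l)$ are at most $C\psi_n$ in absolute value at all design points. By Lemma 1(a),
$$\Big|\theta(x)-\sum w_lEZ_l\Big|\le C\psi_n+C\sum|w_l|r_l .$$
Moving to the nearest design point changes $\theta$ by $o(\psi_n)$, so coverage follows. On the same event the width is at most $C(\psi_n+\max r_l)$, and on $H(\alpha,M)$ we have $r_l\le C(\omega+(m/n)^{2\alpha})$. The theorem is proved.

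Now let $\beta\le1$. As in [11], take the kernel $K(u)=(1-|u|^\beta)_+$, for which $\int K^2=4\beta^2/((\beta+1)(2\beta+1))$. With each $s>0$ we associate a height $\Delta$ and a bandwidth $h$:
$$\Delta=\Gamma(s)\psi_n,\qquad h=(\Delta/L)^{1/\beta},\qquad\text{so that}\quad n\Delta^2h\int K^2=s^2\lambda^2. \tag{5}$$
Fix $0<\varepsilon<1$ and a small $\kappa>0$ with $1/(2\kappa)$ an integer. The numbers $\zeta=\kappa,2\kappa,\dots,1/2$ will be called *levels*.

Group the blocks into $\lfloor\ln n\rfloor$ consecutive *regions* of nearly equal length, and treat each region separately. Let $\hat\pi$ be a point of $D$ nearest to the pair of frequencies in the first block of the region. This block is not used again. Within the region, $\sigma,V,k_\pm,s_\pm$ are evaluated at $\hat\pi$, and $\Delta_\pm,h_\pm$ are given by (5) with $s=(1+\varepsilon)s_\pm$.

A *window* is a pair $j=(y,\pm)$, where $y$ is a multiple of $b_n/\ln n$ whose $\max(h_+,h_-)$-neighbourhood lies in the rest of the region. There are at most $CN$ windows, and each shares blocks with at most $C\ln n$ others. Put
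$$K_{jl}=K\Big(\frac{x_l-y}{h_\pm}\Big),\qquad u_{jl}=\frac{\sqrt m\,K_{jl}}{(\sum_{l'}K_{jl'}^2)^{1/2}},\qquad \hat\theta_j=\frac{\sum_lK_{jl}Z_l}{\sum_lK_{jl}},\qquad B_j=\frac1V\sum_lu_{jl}R_l .$$
For a level $\zeta$, let $U_{jl}=\zeta\lambda u_{jl}R_l/V$. Let $e_\nu(U_j)$ be the elementary symmetric polynomial of degree $\nu$ in the variables $(U_{jl})_l$, and put
$$H_\zeta=\sum_j\sum_{\nu\ge J}e_\nu(U_j),\qquad J=\lceil\ln\ln n\rceil .$$
This is a substitute for the likelihood ratio statistic of [15]. Its mean is nonnegative for every baseline, and omitting the low degrees makes it insensitive to slight roughness.

The region is *accepted* if
$$|\bar Y_l-\hat\pi|+|R_l|\le\eta\ \text{ for all }l,\qquad B_j\le2\lambda\ \text{ for all }j,\qquad H_\zeta\le N^{1/2+\zeta^2+\kappa}\ \text{ for all }\zeta. \tag{6}$$
If the region is accepted and both $B_{(y,+)}$ and $B_{(y,-)}$ are at most $\kappa\lambda$, then on the interval of length $b_n/\ln n$ centred at $y$ we set
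$$\theta_n^+=\hat\theta_{(y,+)}+\Delta_+,\qquad \theta_n^-=\hat\theta_{(y,-)}-\Delta_- . \tag{7}$$
Everywhere else we use the wide band. The resulting band does not depend on $\alpha$ or $M$.

When analysing a region, we condition on its first block. Put $z_j=EB_j/\lambda\ge0$ and $\xi_j=\sigma^{-1}\sum_lu_{jl}(Z_l-EZ_l)$. Call the region *regular* if $|\pi_l-\hat\pi|+r_l\le2\eta$ for all its remaining blocks.

By Lemma 1(b), $\ln E\exp\langle t,X_l\rangle=\frac12\operatorname{Var}\langle t,X_l\rangle+O(|t|^3)$ for $|t|\le1$. Also $\sum_lu_{jl}^2=m$ and $\max_lu_{jl}\le n^{-c}$. In a regular region, Lemma 1(c) and Chernoff's bound therefore give
$$P\{\pm\xi_j\ge a\lambda,\ \ \pm(B_j-\lambda z_j)\ge a'\lambda\}\le N^{-(a)_+^2-(a')_+^2+o(1)} \tag{8}$$
for bounded $a,a'$ and any choice of the two signs. Either condition may be omitted together with its term in the exponent.

**Lemma 2.** *The following statements hold for large $n$.*

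*(a) Suppose that the region is not regular, or that some $z_j>3$, or that for some level $\zeta$*
$$\#\{j:z_j\ge\zeta\}>N^{1/2-\zeta^2+2\kappa}. \tag{9}$$
*Then the region is accepted with probability at most $N^{-c}$.*

*(b) Suppose that $|\pi_l-\hat\pi|+r_l\le\eta/2$ for all $l$, and that $z_j\le n^{-c'}$ for all $j$, with a fixed $c'>0$. Then the region is accepted with probability at least $1-N^{-c}$.*

**Proof.** The bounded differences inequality gives $\max_l(|\bar Y_l-\pi_l|+|R_l-r_l|)\le\eta/2$, except with probability $Cne^{-cm\eta^2}$. Together with (8), this settles the first two cases of (a). It also shows that the first two conditions of (6) hold with the required probability in (b). It remains to study $H_\zeta$ in a regular region with all $z_j\le3$.

Put $\mu_{jl}=EU_{jl}\ge0$. We have
$$|U_{jl}|\le n^{-c},\qquad \sum_l\mu_{jl}=\zeta z_j\lambda^2,\qquad \sum_l\operatorname{Var}U_{jl}=(\zeta^2+o(1))\lambda^2 .$$
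For $0\le\varrho\le1$ define
$$\Lambda_j(\varrho)=\prod_l(1+U_{jl}-\mu_{jl}+\varrho\mu_{jl}),\qquad \Xi_j=\sum_{0\le\nu<J}e_\nu(U_j).$$
Then $H_\zeta=\sum_j(\Lambda_j(1)-\Xi_j)$. The product $\Lambda_j(\varrho)$ is nondecreasing in $\varrho$ and has mean $\prod_l(1+\varrho\mu_{jl})$. Its factors are independent and uniformly close to one, so
$$E\Lambda_j(\varrho)^2\le(E\Lambda_j(\varrho))^2N^{2\zeta^2+o(1)},\qquad \frac{\Lambda_j(\varrho)}{\Lambda_j(0)}=(E\Lambda_j(\varrho))^{1+o(1)}. \tag{10}$$
The second relation holds for every outcome.

For complex $w$ with $|w|=\lambda^{-2}$,
$$E\Big|\prod_l(1+wU_{jl})\Big|^2=\prod_l\big(|1+w\mu_{jl}|^2+|w|^2\operatorname{Var}U_{jl}\big)\le C.$$
Parseval's identity gives $Ee_\nu(U_j)^2\le C\lambda^{4\nu}$. Hence $E\Xi_j^2\le N^{o(1)}$.

In case (b),
$$EH_\zeta\le\sum_j\sum_{\nu\ge J}(\zeta z_j\lambda^2)^\nu=o(1),$$
because $J\to\infty$. By (10) and the bound on overlaps, $\operatorname{Var}H_\zeta\le N^{1+2\zeta^2+o(1)}$. Chebyshev's inequality proves (b).

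Now assume (9). Since $1\le E\Xi_j\le E\Lambda_j(1)$, we can choose $\varrho_j$ with $E\Lambda_j(\varrho_j)=E\Xi_j=N^{o(1)}$. The sum $\sum_j(\Lambda_j(\varrho_j)-\Xi_j)$ is centred and has variance at most $N^{1+2\zeta^2+o(1)}$. It therefore exceeds $-N^{1/2+\zeta^2+\kappa}$, except with probability $N^{-c}$.

The rest of $H_\zeta$ is the sum of the nonnegative terms $\Lambda_j(1)-\Lambda_j(\varrho_j)$. If $z_j\ge\zeta$, then $E\Lambda_j(1)\ge N^{2\zeta^2-o(1)}$, and (10) gives
$$\Lambda_j(1)-\Lambda_j(\varrho_j)\ge N^{2\zeta^2-o(1)}\Lambda_j(0).$$
Among these windows select $n_0\ge N^{1/2-\zeta^2+2\kappa-o(1)}$ disjoint ones. Their variables $\Lambda_j(0)$ are independent and have mean one. Expanding each factor gives $E\Lambda_j(0)^{1+\kappa}\le N^{\kappa(1+\kappa)\zeta^2+o(1)}$.

For independent centred variables $\chi_j$ and $1\le p\le2$, one has $E|\sum\chi_j|^p\le2\sum E|\chi_j|^p$ by [20]. So the sum of the selected $\Lambda_j(0)$ is less than $n_0/2$ with probability at most
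$$N^{o(1)}\big(N^{(1+\kappa)\zeta^2}/n_0\big)^\kappa\le N^{-\kappa^2},$$
where we used $\zeta\le1/2$. Outside the two exceptional events, $H_\zeta\ge N^{1/2+\zeta^2+2\kappa-o(1)}$, and the region is rejected. The lemma is proved.

**Theorem 2.** *Let $0<\beta\le1$ and $0<\varepsilon<1$, and let $\kappa$ be small enough. The band (7) covers $\theta$ with probability tending to one, uniformly on $\Sigma\times\mathcal A$. For all $\beta/(4\beta+2)<\alpha\le1$ and $M>0$,*
$$\sup_{\theta\in\Sigma,\ p_2\in H(\alpha,M)}P\{S_n>(1+\varepsilon)W\psi_n\}\to0 .$$

**Proof.** We begin with coverage. By Theorem 1, it suffices to show that in each region the limits (7) are used and fail with probability at most $N^{-c}$. By Lemma 2(a), we may assume that the region is regular, that all $z_j\le3$, and that (9) is false at every level. We treat the upper limit; the lower one is treated in the same way. Write $s=(1+\varepsilon)s_+$ and $\tau=k_+V$.

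On the support of the kernel we have
$$\theta(y)-\theta(x_l)\le L|x_l-y|^\beta=\Delta_+(1-K_{jl}).$$
Also $\theta(x)=\theta(y)+o(\psi_n)$ on the interval where the limit is used. So $\theta(x)>\hat\theta_j+\Delta_+$ implies
$$\sum_lK_{jl}(\theta(x_l)-Z_l)\ge(1-o(1))\,\Delta_+\sum_lK_{jl}^2 .$$
By (5) and Lemma 1(c), this in turn implies $-\sigma\xi_j\ge(s-\tau z_j-o(1))\lambda$. The limit is used only if $B_j\le\kappa\lambda$. By (8), window $j$ therefore causes a failure with probability at most
$$N^{-(z_j-\kappa)_+^2-(s-\tau z_j)_+^2/\sigma^2+o(1)}. \tag{11}$$

Since $s\ge(1+\varepsilon)\sigma$, the windows with $z_j<\kappa$ contribute at most $N^{1-(1+\varepsilon)^2+C_2\kappa+o(1)}$ in total. Here $C_2$ depends only on $G,T,A$.

Group the other windows by the largest level $\zeta\le z_j$, so that $\zeta\ge\min(z_j,1/2)-\kappa$. As (9) is false, each group contributes at most $N^{1/2-\inf\Phi+C_2\kappa+o(1)}$, where
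$$\Phi(z)=\min(z,1/2)^2+z^2+(s-\tau z)_+^2/\sigma^2,\qquad z\ge0 .$$
The Cauchy–Schwarz inequality and (3) give
$$2z^2+\frac{(s-\tau z)_+^2}{\sigma^2}\ge\frac{s^2}{\sigma^2+\tau^2/2}\ge\frac{(1+\varepsilon)^2}{2}.$$
Thus $\Phi(z)\ge(1+\varepsilon)^2/2-(z^2-1/4)_+$. We use this bound for $z\le(1+\varepsilon)/2$, and the bound $\Phi(z)\ge1/4+z^2$ for larger $z$. In both cases
$$\Phi(z)\ge\frac14+\frac{(1+\varepsilon)^2}{4}\ge\frac12+\frac\varepsilon2 .$$
Any $\kappa<\varepsilon/(4C_2)$ now gives the required coverage.

We turn to the area. Let $p_2\in H(\alpha,M)$. Since $2\alpha>\beta/(2\beta+1)$, Lemma 1(a) gives $r_l\le n^{-c}\psi_n$, and hence $z_j\le n^{-c'}$. The functions $p_1,p_2$ oscillate by $o(\eta)$ in each region. So, with probability tending to one, the hypothesis of Lemma 2(b) holds in every region, and all regions are accepted.

By (8), $P\{B_j>\kappa\lambda\}\to0$. The wide band is therefore used on a set of measure $o_P(1)$. By the proof of Theorem 1, its maximal width is $O_P(\psi_n)$.

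At the other points the width is $\Delta_++\Delta_-+\hat\theta_{(y,+)}-\hat\theta_{(y,-)}$, which is nonnegative on the event of coverage. Since $E|\hat\theta_j-E\hat\theta_j|=O(\psi_n/\lambda)$, the last difference equals
$$d(x)=\frac{\int K(u)\,[\theta(x+h_+u)-\theta(x+h_-u)]\,du}{\int K}$$
up to an error whose integral is $o_P(\psi_n)$ in absolute value.

We have $|d|\le C\psi_n$, so adding a set of measure $o_P(1)$ to the domain changes $\int d$ by $o_P(\psi_n)$. Further,
$$\int_{x'}^{x''}[\theta(x+t)-\theta(x)]\,dx=t\,[\theta(x'')-\theta(x')]+O(|t|^{1+\beta}).$$
As $K$ is even, the integral of $d$ over the interval served by the windows of one region is $O(b_n\psi_n)$. Summing over the regions, we obtain
$$S_n=\big((1+\varepsilon)^{2\beta/(2\beta+1)}W+o_P(1)\big)\psi_n .$$
Since $W$ is bounded away from zero, the theorem is proved.

The constant $W$ cannot be lowered, even near a single pair of constant functions.

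**Theorem 3.** *Let $0<\alpha<\beta\le1$, $M>0$ and $\varepsilon>0$. Let $\theta_0$ and $a_0$ be interior points of $T$ and $A$. Let $\mathcal U$ consist of the pairs $(\theta,p_2)\in\Sigma\times H(\alpha,M)$ within uniform distance $\varepsilon$ of $(\theta_0,a_0)$. Then every honest band satisfies*
$$\liminf_{n\to\infty}\ \sup_{\mathcal U}P\{S_n\ge(1-\varepsilon)W\psi_n\}\ge1-\gamma .$$
*If (1) is required only for $p_2\in H(\alpha,M)$, the same holds with $s_\pm$ replaced by $\sigma$ in $W$.*

**Proof.** All constants are evaluated at $\pi=(g(\theta_0,a_0),a_0)$. Fix $a^*\in A\setminus\{a_0\}$. Consider one pair of responses with effect $\theta_0+t$, whose baseline equals $a^*$ with probability $w$ and $a_0+u$ otherwise. Let $F_0$ be the covariance of this pair, and let $F_1,F_2$ be its means. These three numbers determine its law. They extend to smooth functions of $(t,u,w)$ near zero, and by (2) their differentials at zero satisfy
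$$\begin{gathered}dF_0=\big(g(\theta_0,a^*)-g(\theta_0,a_0)\big)(a^*-a_0)\,dw,\qquad dF_2=du+(a^*-a_0)\,dw,\\ G_1\,dF_1+G_2\,dF_2=dt-k(\pi,a^*)\,dF_0 .\end{gathered} \tag{12}$$
The coefficient of $dw$ in $dF_0$ is positive.

We construct perturbations for the upper limit. Fix $0<s<s_+$, and write $k^*=k(\pi,a^*)$. If $s_+=\sigma$, put $d_0=0$. Otherwise choose $a^*$ so that $k^*>0$ and $\hat s^2:=\sigma^2/2+k^{*2}V^2/4>s^2$, and put $d_0=k^*V^2/(4\hat s^2)$.

By (12), we can take $u$ and $w\ge0$ proportional to $t\ge0$ in such a way that the derivatives of $F_0,F_1,F_2$ at $t=0$ are
$$d_0,\qquad d_j=(1-k^*d_0)\,G_jv_j/\sigma^2,\quad j=1,2 .$$
The Fisher information of this family at $t=0$ is $i_1+i_2$, where
$$i_1=\frac{d_1^2}{v_1}+\frac{d_2^2}{v_2}=\frac{(1-k^*d_0)^2}{\sigma^2},\qquad i_2=\frac{d_0^2}{V^2}.$$
If $d_0>0$, then $0<1-k^*d_0<1$ and $i_1+2i_2=1/(2\hat s^2)$. In both cases we can therefore choose $f<1$ such that
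$$f>s^2(i_1+i_2),\qquad\text{and}\qquad f<\tfrac12-s^2i_2\ \text{ if }d_0>0. \tag{13}$$

Take $\Delta_+$ and $h_+$ from (5), and put $t(x)=\Delta_+K((x-y)/h_+)$. We define two perturbations centred at $y$.

- The *target* has effect $\theta_0+t(x)$. Its baseline values at the design points are drawn independently as above, with $t=t(t_i)$.
- The *decoy* has the nonrandom regression functions $p_j(x)=F_j$, $j=1,2$, evaluated at $t=t(x)$.

Let $P_y$ and $\bar P_y$ be the respective laws of the data, and let $P_0$ be the unperturbed law. Under $P_y$ and $\bar P_y$ each response has the same marginal distribution. When $d_0=0$, the target and the decoy coincide. By (5), $\sum_it(t_i)^2=(2s^2+o(1))\ln N$. Consequently
$$1+\chi^2(P_y\,\|\,\bar P_y)=\prod_i\Big(1+\frac{F_0^2}{F_1(1-F_1)F_2(1-F_2)}\Big)=N^{2s^2i_2+o(1)}. \tag{14}$$
Under $P_0$, the variable $\ln(P_y/P_0)$ has mean $-(s^2(i_1+i_2)+o(1))\ln N$ and variance $O(\ln N)$. Hence
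$$P_y/P_0=N^{-s^2(i_1+i_2)+o_P(1)}. \tag{15}$$
For the lower limit we make the same construction with effect $\theta_0-t$, $k^*=-k(\pi,a^*)$, opposite signs of $d_1,d_2$, and $s<s_-$. It has its own $f$ and its own height $\Delta_-$.

Divide $[0,1]$ into equal cells of length asymptotic to $b_n\ln n$. The *core* of a cell is obtained by removing a length $b_n\sqrt{\ln n}$ at each end. Define a prior $\Pi_1$, independently over the cells, as follows. With probability $1-2\eta$ the cell is not perturbed. Otherwise we choose a sign at random and a centre $y$ uniformly in the core. We then insert the target with probability $N^{f-1}/\eta$, and the decoy with the remaining probability. The prior $\Pi_0$ is obtained by replacing all targets by their decoys.

For large $n$, each single perturbation of the effect has Hölder constant at most $L$. For decoys with $d_0>0$ this follows from $0<1-k^*d_0<1$. Different perturbations are separated by distances much larger than $b_n$, so $\theta\in\Sigma$ under both priors. Under $\Pi_0$ the baseline has $\alpha$-Hölder constant $O(b_n^{\beta-\alpha})\to0$. Thus $\Pi_0$ is supported on $\mathcal U$, and $W\to\Gamma(s_+)+\Gamma(s_-)$ uniformly on its support.

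Let $Q_0$ and $Q_1$ be the laws of the data in one cell under the two priors. Revealing the sign and the centre can only increase the $\chi^2$ divergence, so
$$\chi^2(Q_1\|Q_0)\le\sum_\pm\eta^{-1}N^{2f-2}\sup_y\chi^2(P_y\|\bar P_y).$$
There are at most $N$ cells. By (13) and (14), the sum of these divergences over the cells tends to zero. Hence the laws of the whole sample under $\Pi_0$ and $\Pi_1$ are at total variation distance $o(1)$.

We now work under $\Pi_1$. The posterior density of a positive target centred at $y$ is
$$q(y)=\frac{N^{f-1}}{\ell}\cdot\frac{P_y}{Q_1},$$
where $\ell=N^{-1+o(1)}$ is the length of the core and the likelihoods refer to the cell of $y$. Under $P_0$ we have $Q_1/P_0\le\ln n$ with probability at least $1-1/\ln n$. Also $Q_1$ is within $2\eta$ of $P_0$ in total variation. So (13) and (15) give $q(y)\ge N^c$ with probability tending to one, uniformly in $y$. By Fubini's theorem, the set of core points with $q(y)<N^c$ has measure $o_P(1)$.

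Let $E_+$ be the set of core points at which $\theta_n^+(y)<\theta_0+\Delta_+$. The band fails if a positive target is centred in $E_+$. The cells are independent a posteriori, so the posterior probability of coverage is at most $\exp(-\int_{E_+}q)$. It follows that for every $\delta>0$
$$P\{\text{coverage},\ |E_+|>\delta\}\to0.$$
The same holds for the analogous set $E_-$.

By (1), the probability that both $|E_+|\le\delta$ and $|E_-|\le\delta$ is therefore at least $1-\gamma-o(1)$. On this event
$$S_n\ge(1-2\delta-o(1))(\Delta_++\Delta_-).$$
The event depends only on the data, so its probability under $\Pi_0$ is also at least $1-\gamma-o(1)$. Taking $\delta$ small and each $s$ close to the corresponding $s_\pm$ proves the first assertion.

For the second assertion, take $d_0=0$ and $s<\sigma$ for both signs. Then $\Pi_1$ itself is supported on $\mathcal U$. The theorem is proved.

**Theorem 4.** *Let $\beta>0$, $0<\alpha\le1$ and $M>0$. Suppose that $g(\theta_0,\cdot)$ is not fractional-linear on $A$ for some interior point $\theta_0$ of $T$. Then there is $c>0$ such that every honest band satisfies*
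$$\liminf_{n\to\infty}\ \sup_{\theta\in\Sigma,\ p_2\in H(\alpha,M)}P\{S_n\ge c(\psi_n+n^{-2\alpha})\}\ge1-2\gamma .$$
*Thus the exponent in Theorem 1 is optimal.*

**Proof.** It suffices to obtain the two terms separately. For $\psi_n$, repeat the preceding proof with a constant baseline and with decoys equal to targets. Use $t(x)=c_1\psi_nK_0((x-y)/b_n)$, where $K_0$ is smooth, has compact support, and satisfies $K_0(0)=1$. For small $c_1$ the effects belong to $\Sigma$, and $P_y/P_0\ge N^{-1/2}$ with probability tending to one. We may therefore take $f=3/4$.

For $n^{-2\alpha}$, fix an interior point $a_0$ of $A$ and put $\pi=(g(\theta_0,a_0),a_0)$. If $k(\pi,\cdot)$ were constant, then (2) would make $g(\theta_0,\cdot)$ fractional-linear. So we can choose $a^*$ with $k(\pi,a^*)\ne k(\pi,a_0)$.

Let $\theta\equiv\theta_0$ and $\delta=Mn^{-\alpha}/2$. Put $p_2(t_i)=a_0\pm\delta$ with independent fair signs, interpolate linearly, and extend by constants to the ends of $[0,1]$. This baseline belongs to $H(\alpha,M)$. Write $g'=\partial g/\partial a$ at $(\theta_0,a_0)$. After averaging over the signs, the pairs are independent and have covariance $g'\delta^2+o(\delta^2)$. Their mean vector $\bar\pi=\pi+O(\delta^2)$ satisfies, by (2),
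$$\langle\nabla G(\pi),\bar\pi-\pi\rangle=-k(\pi,a_0)\,g'\delta^2+o(\delta^2).$$

The differential (12) is invertible. By the inverse function theorem, exactly the same law of a pair is produced by some $(t,u,w)=O(\delta^2)$. By (12), for large $n$ we have $w>0$ and
$$t=\big(k(\pi,a^*)-k(\pi,a_0)\big)g'\delta^2+o(\delta^2).$$
We thus have two priors, with constant effects $\theta_0$ and $\theta_0+t$, that give the same law to the whole sample. An honest band contains both constants with probability at least $1-2\gamma-o(1)$, and then $S_n\ge|t|$. The theorem is proved.

For the odds-ratio itself the constant takes a simple form.

**Theorem 5.** *Let $G$ be the log odds-ratio, let $\rho=e^\theta$, and let $\beta\le1$. Then $\sigma^2=1/v_1+1/v_2$. For $\rho\ge1$,*
$$s_-^2=\sigma^2,\qquad s_+^2=\max\Big\{\sigma^2,\ \frac{\sigma^2}{2}+\frac{(\rho-1)^2}{4\rho}\Big\},$$
*and for $\rho\le1$ the two expressions are interchanged. In particular, $s_+=s_-=\sigma$ at every baseline value if*
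$$17-12\sqrt2\le\rho\le17+12\sqrt2\approx33.97 .$$
*Moreover, the band of Theorem 2 can be chosen so that its maximal width is at most $C\psi_n$ with probability tending to one, uniformly on $\Sigma\times\mathcal A$.*

**Proof.** The level curve of the odds-ratio through $(p_1,p_2)$ has the equation
$$v_2(q-p_1)-v_1(a-p_2)+(p_1-p_2)(q-p_1)(a-p_2)=0 .$$
Hence $k=(p_1-p_2)/(v_1v_2)$ and $k^2V^2=(\rho-1)^2/\rho$. This gives the formulas for $s_\pm$.

Put $w=\rho^{1/2}+\rho^{-1/2}$, so that $k^2V^2=w^2-4$. If $O_1=\rho O_2$ and $O_2$ are the two odds, then
$$\sigma^2=4+O_1+O_1^{-1}+O_2+O_2^{-1}\ge4+2w .$$
So $k^2V^2\le2\sigma^2$ whenever $w\le6$, which is the stated range of $\rho$.

For the last assertion, consider the local Mantel–Haenszel ratio [2]
$$\frac{\sum Y_i^{(1)}(1-Y_i^{(2)})}{\sum(1-Y_i^{(1)})Y_i^{(2)}},$$
with both sums taken over $|t_i-x|\le b_n$. The expectations of the two sums are at least $cnb_n$, and their ratio is a weighted mean of the numbers $e^{\theta(t_i)}$. By Hoeffding's inequality, with probability tending to one the logarithm of the statistic is within $C\psi_n$ of $\theta(x)$ for all $x$, whatever the baseline. It remains to intersect the band of Theorem 2 with the resulting band. The theorem is proved.

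Thus, when the odds-ratio stays in this range and $\beta/(4\beta+2)<\alpha<\beta\le1$, the minimax area of bands valid for every baseline in $\mathcal A$ is asymptotically the same as that of bands valid only on $H(\alpha,M)$. It is governed by the variance $\sigma^2$ found in [1], which for $\rho\ne1$ is strictly smaller than the conditional variance $\sigma^2+(\rho-1)^2/\rho$.
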